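# READ-ONCE MEMORY: AN EXACT CHARACTERISATION OF LIPSCHITZ-CERTIFIED SELECTIVE STATE-SPACE MODELS

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective state-space model (SSM) is usually certified by bounding the sequence-level $\ell_2$ Lipschitz constant of each layer, independently of length, and multiplying the bounds. We determine exactly what such models can compute with a margin, at any depth and width and in exact real arithmetic. A token map is computable if and only if (i) it is finite-state, (ii) an inserted trigger changes only boundedly many later predictions, and (iii) the groups in its transition monoid are trivial, of exponent two, abelian or arbitrary, according as the transitions are nonnegative diagonal, real diagonal, complex diagonal or dense. Thus certification costs Mamba-type models none of the star-free languages, under any upper clamp on the step, whereas a lower clamp reduces them to sliding windows. For complex diagonal models it removes the gain in group tracking that depth provides: the word problem of $S_3$ is out of reach at every depth, although one dense layer solves it with constant below 5. Every certified model with a margin has a trigger that erases its entire context, and keeping a fact through $\ell$ inserted tokens costs a Lipschitz-to-margin ratio of $\Theta(\sqrt\ell)$. The results concern correctness at all lengths, and the constants of our deep diagonal constructions are not optimised.

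## 1 Introduction

Selective SSMs (Gu & Dao, 2024) choose at each token how much of their state to overwrite. Hidden-state poisoning abuses this choice to erase the context (Le Mercier et al., 2026). LipMamba (Anonymous, 2027) responds by clamping the step to $[\Delta_{\min},\Delta_{\max}]$ and proving a length-independent Lipschitz constant for each scan. That constant depends on $\Delta_{\min}>0$ and is about $10^8$ per block. The accompanying retention bound covers a few tokens and concerns the state rather than the predictions.

It is natural to ask which of these restrictions come from one parameterisation and which come from certification itself. Can a certified model remember indefinitely? Can it resist erasure? If a behaviour is robust, can it be implemented so that every layer is robust? We answer all three questions.

The mechanism behind the answers is that a certified layer may hold a value for ever, but cannot keep reporting it. Each report spends part of a finite $\ell_2$ budget, so reading must erase. Standard simulations of automata by SSMs violate this, because each layer shows its state to the next at every position. We show that all group-free computation can be reorganised around destructive reads, and that the assembly of larger groups from smaller ones cannot.

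**Contributions and their limits.**

- **An exact characterisation** of certified networks for four types of transition, and of the effect of each clamp (Theorem 2). Finite precision and bounded states are not assumed.
- **Two scans that need no lower clamp.** A diagonal associative memory has constant 7 (Theorem 3). A dense scan realises every finite-state map of damage $K$ with constant $O(\sqrt K)$, which is optimal when there is a reset token (Theorem 4).
- **A Krohn–Rhodes theorem with Lipschitz components** (Theorem 5). Its depth depends on the automaton and can be very large.
- **Guarantees and impossibility results for poisoning**, stated for predictions (Corollary 7, Theorem 8).

## 2 Related Work

**Lipschitz recurrences.** Prescribed gains are available for time-invariant SSMs (Massai et al., 2025; Yoshino et al., 2026). The $\ell_2$ bounds for gated scans of Anonymous (2027) and Pethick (2026) require a uniform contraction, so they fall under Theorem 2(c). Humphries & Midgley (2026) obtain a sup-norm bound without a floor by measuring steps logarithmically. Theorem 3 uses a related cancellation, with square roots and in $\ell_2$. Griffin (De et al., 2024) applies a square-root gate factor to the input, whereas we apply it to the readout.

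**Expressivity without a certificate.** At finite precision, the regular languages of nonnegative diagonal SSMs are the star-free ones (Sarrof et al., 2024). Negative eigenvalues add parity (Grazzi et al., 2025), and deep complex diagonal SSMs track exactly the solvable groups (Shakerinava et al., 2026). The solvability restriction also holds under boundedness and continuity assumptions (Orbit, 2026). These results do not constrain the sequence-level gain of the layers.

**Automata.** Henzinger et al. (2014) study the decidability of Lipschitz robustness for transducers. Theorem 5 is an analogue of the theorem of Krohn & Rhodes (1965). Its induction comes from Wilke (1999) and the local divisor method (Diekert et al., 2012); we add an invariant that bounds the number of reads. Destructive reads appear, for a different purpose, in single-use automata (Bojańczyk & Stefański, 2020). The closest algebraic results are those of Schützenberger (1974) and Diekert & Walter (2016), who generate the language classes of Corollary 6 from codes of bounded synchronisation delay. Our converse uses the available storage of Willems (1972) and a compactness argument in the manner of Rabin (1963). Theorem 2(c) is a form of fading memory (Boyd & Chua, 1985).

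## 3 Preliminaries and Threat Model

A *scan* has finite-dimensional inputs, states and outputs, and computes

$$
h_0=0,\qquad h_t=A(x_t)h_{t-1}+b(x_t),\qquad y_t=C(x_t)h_{t-1}+d(x_t),\tag{1}
$$

where $A,b,C,d$ are arbitrary functions with $b(0)=0$. Mamba's scan has this form, since a linear readout of $h_t$ is affine in $h_{t-1}$. So do tokenwise maps (no state) and finite causal convolutions (constant nilpotent $A$). Skip connections are carried by $d$. Complex states are regarded as real states of twice the dimension. The norm of a sequence is $\|x\|=(\sum_t\|x_t\|_2^2)^{1/2}$.

**Networks.** A network is an embedding of a finite alphabet $\Sigma$ followed by finitely many scans, ending in logits indexed by a finite set $\Gamma$. It *computes* $F:\Sigma^+\to\Gamma$ if there is a margin $\mu>0$ such that, after every word $w$, the logit of $F(w)$ exceeds all others by at least $\mu$. Logit vectors with different predictions are then at least $\sqrt2\mu$ apart.

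The *type* of a network restricts the matrices $A(x)$. Tokenwise maps and convolutions are allowed in every type. A network is *contractive* if its other scans satisfy $\sup_x\|A(x)\|_2<1$, as they do under a lower clamp.

**Token maps.** The *states* of $F$ are the functions $F_u:w\mapsto F(uw)$ on $\Sigma^+$, for $u\in\Sigma^*$. A token $a$ sends $F_u$ to $F_{ua}$ and emits $F(ua)$. If there are finitely many states, $F$ is *finite-state*, and the tokens generate its *transition monoid* $M(F)$. A subgroup of a monoid is a subsemigroup that is a group, possibly with a different identity. $F$ is *definite* if, for some $m$, $F(uw)=F(w)$ whenever $|w|\ge m$.

**Definition 1 (Damage).**

$$
\operatorname{dam}(F)=\sup_{u,v,w\in\Sigma^*}\#\{1\le t\le|w| : F(uw_1\cdots w_t)\ne F(vw_1\cdots w_t)\}.
$$

**Threat model.** A white-box attacker inserts tokens. Taking $v$ to be $u$ followed by a trigger shows that one trigger, of any length, changes at most $\operatorname{dam}(F)$ later predictions. For finite-state $F$, finite damage already follows if one inserted token changes boundedly many predictions, because every state is reached by a word of bounded length.

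**Problem.** Determine the maps computed by networks whose layers all have length-independent Lipschitz constants.

## 4 The Read-Once Parameterisations

**Read-tied scan.** From $x_t$ compute gates $s_t\in[0,1]^N$, read weights $r_t\in\mathbb R^N$ and a value $v_t\in\mathbb R^D$. Each has norm at most one, and the value vanishes at $x_t=0$. Put

$$
h_t^{(i)}=(1-s_{t,i}^2)h_{t-1}^{(i)}+s_{t,i}^2v_t,\qquad y_t=\sum_{i=1}^N r_{t,i}\,s_{t,i}\,h_{t-1}^{(i)}.\tag{2}
$$

This is the zero-order hold of $\dot h=-h+v$ with step $\Delta=-\log(1-s^2)$. The step may vanish, but then the slot cannot be read. If $s_t=r_t$ is a one-hot key, the scan returns the value last stored under that key and stores a new one.

**Blackout scan.** Take a finite machine with initial state $q_0$, and encode tokens, states and outputs as unit vectors. Let $P_a$ and $R_a$ be the 0–1 matrices giving the next state and the output on token $a$. For $x_t\in\mathbb R^\Sigma$, let $a_t$ be a token with $e_{a_t}$ nearest to $x_t$, and let $s_t=\min(1,\sqrt2\|x_t-e_{a_t}\|)$. Put $p_0=e_{q_0}$ and

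$$
p_t=(1-s_t^2)P_{a_t}p_{t-1}+s_t^2e_{q_0},\qquad y_t=(1-s_t^2)R_{a_t}p_{t-1}.\tag{3}
$$

In the variable $h_t=p_t-e_{q_0}$ this is a scan. Its transition is $(1-s_t^2)P_{a_t}$, restricted to the vectors with coordinate sum zero. On tokens it runs the machine exactly.

**Registers and cascades.** Write $\circ$ for a blank symbol. We use two kinds of machine.

- An *exchange register* initially holds $\circ$. On `pass` it emits $\circ$. On `swap`$(v)$ it emits its content and stores $v$, which ranges over a finite set.
- A *$G$-register*, for a finite group $G$, initially holds $1$. On $g\in G$ it multiplies its content by $g$ on the right and emits $\circ$. On `flush` it emits its content and resets to $1$.

A *cascade* appends finitely many tracks to its input. Each new track is a positionwise function of earlier tracks, or the output of a register driven by an earlier track.

## 5 Theoretical Properties

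**Assumption 1 (Layerwise certificate).** *For each layer $j$ there are a closed ball $X_j$, centred at $0$ and containing every vector the layer receives on token inputs, and a constant $L_j$, such that the layer is $L_j$-Lipschitz on $X_j^T$ for every length $T$.*

We call such a network *certified*, with certificate $L=\prod_jL_j$.

**Theorem 2 (Characterisation).** *Let $F:\Sigma^+\to\Gamma$.*

*(a) For each type below, a certified network of that type computes $F$ if and only if $F$ is finite-state, $\operatorname{dam}(F)<\infty$, and every subgroup of $M(F)$ lies in the listed class.*

| Transition matrices | Class of groups |
|---|---|
| nonnegative diagonal | trivial |
| real diagonal | $\mathbb Z_2^k$, $k\ge0$ |
| complex diagonal | finite abelian |
| dense | all finite groups |

*(b) Fix any $\Delta_{\max}>0$. The first class of maps is unchanged if only tokenwise maps and scans (2) with steps in $[0,\Delta_{\max}]$ are allowed.*

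*(c) A certified contractive network computes $F$ if and only if $F$ is definite.*

Necessity (Section C) rests on a conservation argument. Whatever a layer reveals about a difference of states is subtracted from that difference. A group element is invertible and cannot shrink the difference, so it reveals nothing to the next layer. The groups of successive layers therefore combine only by direct products. Sufficiency (Section B) follows from the next three theorems.

**Theorem 3 (Constant of the read-tied scan).** *For all $N$, $D$ and lengths, two runs of (2) satisfy*

$$
\|y-y'\|\le\|v-v'\|+5\|s-s'\|+\|r-r'\|.
$$

*In particular, the scan is 7-Lipschitz when $v,s,r$ are 1-Lipschitz functions of the input.*

**Theorem 4 (One dense scan).** *If any two states of a finite machine give different outputs at no more than $K$ positions of any word, then (3) is $\sqrt{16K+8}$-Lipschitz on all inputs of all lengths. Hence one scan computes any finite-state $F$ of damage $K$ with this constant and margin $1$.*

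*Conversely, suppose $F$ has damage $K$ and a token $\bot$ with $F_{u\bot}=F$ for all $u$. Then every causal $L$-Lipschitz model computing $F$ from one-hot inputs with margin $\mu$ has $L/\mu\ge\sqrt{K/2}$.*

Both theorems are proved in Section A. The second reads (3) as the mean output of a machine that is reset at random.

**Theorem 5 (Read-once decomposition).** *Let $\mathbf H$ be a class of finite groups closed under subgroups and quotients. If $F$ is finite-state with finite damage, and all subgroups of $M(F)$ lie in $\mathbf H$, then $F$ is computed by a cascade of exchange registers and $G$-registers with $G\in\mathbf H$.*

The proof (Section B) computes each answer for all possible earlier states at once. It consults the stored state only when those answers disagree, and finite damage bounds how often that happens.

**Remark 1 (The two clamps).** LipMamba networks are contractive, so whatever they compute with a margin at all lengths depends on a bounded window. The lower clamp is thus costly, and by Theorem 3 it is unnecessary for a certificate. The upper clamp excludes no behaviour, including erasure by a single token, because further layers can undo it.

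## 6 Consequences

### 6.1 Languages

A network *decides* $\mathcal L\subseteq\Sigma^*$ if its last prediction on $w\#$ is the membership of $w$, with a margin independent of $w$. Here $\#$ is a new token.

**Corollary 6.** *A certified network of a given type decides $\mathcal L$ if and only if $\mathcal L$ is regular and all subgroups of its syntactic monoid lie in the corresponding class. One dense scan decides any regular language with margin $1$ and constant $\sqrt{24}<5$.*

The first row gives exactly the star-free languages (Schützenberger, 1965). Under a certificate, real diagonal networks decide parity but cannot count modulo four. Complex diagonal networks cannot decide whether a product in $S_3$ is the identity, although two uncertified layers track that group (Shakerinava et al., 2026). This task has a 5-Lipschitz solution, yet no diagonal solution has a layerwise certificate.

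### 6.2 Hidden-state poisoning

**Corollary 7 (Bounded damage and total erasure).** *Let a certified network compute $F$. There is a $K$ such that no trigger changes more than $K$ later predictions. There is also a word $\tau$ with $F(u\tau w)=F(\tau w)$ for all $u\in\Sigma^*$ and $w\in\Sigma^+$.*

To quantify retention, consider prompts consisting of a bit, any number of tokens other than `?`, and a final `?`. A model *retains the bit against $\ell$ tokens* if its last prediction is that bit, with margin $\mu$, after any insertion of at most $\ell$ tokens between the bit and the final `?`.

**Theorem 8 (Insertion certificate and price of retention).**

*(a) Take a certified network of scans (2) with gates vanishing at $0$, skip connections and tokenwise maps fixing $0$, with embeddings of norm at most one. On any input, inserting $\ell$ tokens changes at most $2\ell L^2/\mu^2$ of the predictions whose clean margin is at least $\mu$.*

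*(b) Any causal $L$-Lipschitz model on one-hot inputs that retains the bit against $\ell$ tokens has $L/\mu\ge\sqrt{\ell+1}$. A network with two scans (2) retains it with $L/\mu\le C\sqrt{\ell+1}$, where $C$ is absolute.*

Section D proves the results of this section.

## 7 Discussion and Limitations

**What is characterised.** Theorem 2 concerns one network that is correct at all lengths. It does not limit what can be fitted up to a fixed length. The certificate is the $\ell_2$ constant of each scan with its affine readout, as in LipMamba. Other norms, and certificates that treat several layers jointly, are not covered. Unbounded memory needs a step that is exactly zero, which a clipped gate provides and softplus does not.

**Constants.** Theorems 3, 4 and 8 have absolute constants. The diagonal cascades have certificates that are independent of length but grow with the automaton. We do not know whether diagonal networks can decide all star-free languages with a bounded ratio $L/\mu$. We report no experiments and make no claim about trainability.

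## 8 Conclusion

A length-independent layerwise certificate forces a selective layer to forget what it reports. This leaves all group-free finite-state computation of bounded damage available, prevents depth from building non-abelian groups out of diagonal layers, and makes an erasing trigger unavoidable. The main remaining question is the best certificate that diagonal layers can achieve for a given automaton.

## A Proofs of Theorems 3 and 4

**Proof of Theorem 3.** By convexity every slot stays in the unit ball. Fix a slot, drop its index, and put $e_t=h_t-h'_t$ and $m_t=\max(s_t,s'_t)$. If $s_t\ge s'_t$, write

$$
e_t=(1-s_t^2)e_{t-1}+s_t'^2(v_t-v'_t)+(s_t^2-s_t'^2)(v_t-h'_{t-1}).
$$

Otherwise exchange the two runs. In both cases

$$
\|e_t\|\le(1-m_t^2)\|e_{t-1}\|+m_t\beta_t,\qquad \beta_t=s_t\|v_t-v'_t\|+4|s_t-s'_t|.
$$

Cauchy–Schwarz against the unit vector $(\sqrt{1-m_t^2},m_t)$ gives $\|e_t\|^2\le(1-m_t^2)\|e_{t-1}\|^2+\beta_t^2$. Telescoping yields $\sum_tm_t^2\|e_{t-1}\|^2\le\sum_t\beta_t^2$. Summing over slots and using $\|s_t\|\le1$,

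$$
\Big(\sum_{t,i}s_{t,i}^2\|e^{(i)}_{t-1}\|^2\Big)^{1/2}\le\|v-v'\|+4\|s-s'\|.
$$

For the readout, Cauchy–Schwarz over slots gives

$$
\|y_t-y'_t\|\le\Big(\sum_is_{t,i}^2\|e^{(i)}_{t-1}\|^2\Big)^{1/2}+\|s_t-s'_t\|+\|r_t-r'_t\|.
$$

Take the $\ell_2$ norm over $t$. □

**Proof of Theorem 4.** First fix the letters $a_t$ and regard $y$ as a function of $s\in[0,1]^T$. Independently for each $t$, declare a *blackout* with probability $s_t^2$. At a blackout the machine emits the zero vector and moves to $q_0$. Elsewhere it processes $a_t$. If $Y$ is the random output sequence, then (3) says $y=\mathbb EY$.

Let $Z_t$ be $Y$ with a blackout forced at $t$, minus $Y$ with a blackout forbidden at $t$. Then $\partial y/\partial s_t=2s_t\,\mathbb EZ_t$. The sequence $Z_t$ is supported on the interval $I_t$ from $t$ to just before the next blackout. Position $t$ contributes $1$ to $\|Z_t\|^2$, and at most $K$ later positions contribute $2$ each. So for any test sequence $u$,

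$$
\begin{aligned}
\sum_t\langle u,\partial y/\partial s_t\rangle^2&\le4(2K+1)\sum_ts_t^2\;\mathbb E\sum_{k\in I_t}\|u_k\|^2\\
&=4(2K+1)\sum_k\|u_k\|^2\sum_{t\le k}s_t^2\prod_{t<i\le k}(1-s_i^2).
\end{aligned}
$$

The inner sum is the probability of some blackout at or before $k$, so it is at most one. Hence $y$ is $2\sqrt{2K+1}$-Lipschitz in $s$. Also $s$ is $\sqrt2$-Lipschitz in $x$.

The open balls of radius $1/\sqrt2$ about the $e_a$ are disjoint. Outside them $s_t=1$ and $a_t$ is irrelevant. A straight segment between two input sequences therefore splits into finitely many pieces on which the letters may be held fixed. Adding the bounds over these pieces gives the constant $\sqrt{16K+8}$.

For the converse, replace the last token of a nonempty $u$ by $\bot$. This moves the input by $\sqrt2$ and changes the state $F_u$ to $F$. Each later disagreement costs $2\mu^2$ in squared output distance, so there are at most $L^2/\mu^2$ of them. Comparing both $F_u$ and $F_v$ with $F$ gives $K\le2L^2/\mu^2$. □

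## B Proofs of Theorem 5 and of Sufficiency in Theorem 2

We use one standard fact: every nonempty compact Hausdorff topological semigroup $S$ contains an idempotent $e$ such that $eSe$ is a group (Hofmann & Mostert, 1966).

**Lifting.** Let $\theta$ be a continuous homomorphism from such a semigroup onto a finite one. Then every subgroup $G$ of the image is the image of a subgroup. Indeed, apply the fact to $S=\theta^{-1}(G)$. Since $\theta(e)=1_G$, we get $\theta(eSe)=G$.

We also use two constructions on cascades.

**Look-back.** Suppose a track marks some positions as *events* and labels them. Chain $k$ exchange registers, all passing at non-events. At an event, the first swaps in the label and each other swaps in the output of its predecessor. Their outputs at an event are the labels of the previous $k$ events, with blanks where there are none.

**Restart.** Suppose a track marks the ends of segments. Any cascade can be made to run afresh on each segment. At a marked position, give every exchange register `swap`$(\circ)$ and every group register `flush`. If the original instruction would have emitted $\circ$ without reading, replace the output by $\circ$. The outputs at that position are unchanged, and all registers return to their initial states.

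Maps now act on the right. Let $Q$ be finite, and let $\mathcal A$ be a set of maps $Q\to Q$ containing the identity. A *program* is a finite sequence of pairs $(\tau_t,\varphi_t)$ with $\tau_t\in\mathcal A$ and queries $\varphi_t:Q\to\Gamma$. For $i\le t$ put

$$
\varphi_{i,t}(q)=\varphi_t(q\tau_i\cdots\tau_{t-1}).
$$

The program is *$K$-sparse* if, for every $i$, at most $K$ of the functions $\varphi_{i,t}$ are nonconstant.

**Lemma 9.** *Suppose all subgroups of the monoid $\langle\mathcal A\rangle$ lie in $\mathbf H$. For every $K$ and finite $\Gamma$, some cascade with groups in $\mathbf H$ outputs the function $\varphi_{1,t}$ at each position $t$ of each $K$-sparse program.*

**Proof.** We use lexicographic induction on $|Q|$ and the number of non-permutations in $\mathcal A$, for all $K$ and $\Gamma$ simultaneously.

*Base case.* Suppose all maps in $\mathcal A$ are permutations. They generate a group $G\in\mathbf H$. Then $\varphi_{1,t}$ is constant exactly when $\varphi_t$ is, and at such positions we output $\varphi_t$. The other positions, at most $K$ in number, are events.

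Feed $\tau_t$ to a $G$-register at non-events, and flush it at events. Label each event by the flushed value times $\tau_t$. At an event, look-back supplies all earlier labels. Their product, times the value just flushed, is $\tau_1\cdots\tau_{t-1}$. This determines $\varphi_{1,t}$.

*Inductive step.* Choose a non-permutation $c\in\mathcal A$ and put $P=Qc$, so that $|P|<|Q|$. End a segment at every position with $\tau_t=c$. Let $\sigma(t)$ be the first position of the segment containing $t$.

*Step 1: compute within segments.* At a segment end, replace $(c,\varphi_t)$ by the identity map and the query $q\mapsto(\varphi_t(q),qc)$. Each segment becomes a $(K+1)$-sparse program over $\mathcal A\setminus\{c\}$, with a larger output alphabet. By induction and restart, a cascade computes

$$
\chi_t=\varphi_{\sigma(t),t}\ \text{ at every }t,\qquad \kappa_t=\tau_{\sigma(t)}\cdots\tau_t:Q\to P\ \text{ at every segment end}.
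$$

*Step 2: recognise the first segment where necessary.* Call $t$ *busy* if it ends a segment or $\chi_t$ is nonconstant. Each segment has at most $K+1$ busy positions. So a busy position lies in the first segment exactly when none of the previous $K+1$ busy positions ends a segment. Look-back tests this. Call the busy positions of the first segment *initial*.

*Step 3: compute across segments.* Define a program $(\tau'_t,\varphi'_t)$ on $P$. At initial positions use the identity and a fixed constant query. Elsewhere put $\varphi'_t=\chi_t|_P$, with $\tau'_t=\kappa_t|_P$ at segment ends and the identity otherwise. This program is a positionwise function of tracks already computed.

Throughout the first segment its maps are identities and its queries are constant. For $t$ beyond the first segment and $i\le t$,

$$
\varphi'_{i,t}=\varphi_{k,t}|_P,\qquad k=\max(\sigma(i),\sigma_2),\tag{4}
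$$

where $\sigma_2$ starts the second segment. Since $k$ does not depend on $t$, the new program is $K$-sparse.

Its maps lie in the monoid $\{\mathrm{id}\}\cup\{(mc)|_P:m\in\langle\mathcal A\rangle\}$. The second set is a homomorphic image of the subsemigroup $\langle\mathcal A\rangle c$, and it contains every nontrivial subgroup of this monoid. By lifting, those subgroups lie in $\mathbf H$. Since $|P|<|Q|$, induction gives a cascade computing $\varphi'_{1,t}$.

*Step 4: attach the first segment.* Let $\kappa$ be the map computed at the end of the first segment. For later $t$, (4) gives $\varphi_{1,t}(q)=\varphi'_{1,t}(q\kappa)$. Take as events that segment end, labelled $\kappa$, and the positions where $\varphi'_{1,t}$ is nonconstant. There are at most $K$ of the latter, all beyond the first segment, so look-back supplies $\kappa$ at each of them.

At those positions, output $q\mapsto\varphi'_{1,t}(q\kappa)$. At initial positions, output $\chi_t$. At all remaining positions, output the constant value of $\varphi'_{1,t}$. This last rule is also correct in the first segment, where that value is the constant $\chi_t$. □

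**Proof of Theorem 5.** Let $Q$ be the states of $F$, and let $\tau_t$ and $\varphi_t$ be the transition and output functions of the $t$-th token. If $\varphi_{i,t}$ is nonconstant, then some state disagrees at time $t$ with the initial state, both being started at time $i$. So the program is $(|Q|-1)\operatorname{dam}(F)$-sparse. Apply Lemma 9 and evaluate at the initial state. □

**Sufficiency in Theorem 2(a).** Apply Theorem 5 and encode tracks by unit vectors. Positionwise functions on a finite set extend to Lipschitz maps, and earlier tracks are carried by skip connections. Two states of either register disagree on at most one output. By Theorem 4, its blackout scan is $\sqrt{24}$-Lipschitz.

It remains to check the type. On vectors of sum zero, `pass` acts as $I$, while `swap` and `flush` act as $0$. So exchange registers have nonnegative scalar transitions. For abelian $G$, the matrices $P_g$ commute and have finite order. They are simultaneously diagonalisable over $\mathbb C$, and over $\mathbb R$ if $g^2=1$ for all $g$. A change of state basis does not affect the input–output map. □

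**Proof of Theorem 2(b).** It suffices to build an exchange register with bounded steps. Put $a=e^{-\Delta_{\max}}$. Use (2) with $N=r=1$ and a gate in $[0,\sqrt{1-a}]$, equal to $0$ on `pass` and $\sqrt{1-a}$ on `swap`.

Index time by swaps, and let $\zeta$ denote a delay of one swap. From the scan's input and output, a tokenwise linear map recovers the updated state. This state is the input filtered by $E(\zeta)=(1-a)/(1-a\zeta)$. On the unit circle,

$$
|1-E(\zeta)|=\frac{a|1-\zeta|}{|1-a\zeta|}\le\frac{2a}{1+a}<1.
$$

By continuity, $|1-E|\le\vartheta<1$ on a circle of some radius $\varrho\in(1,1/a)$. Cauchy's estimate bounds the sum of the absolute values of the coefficients of $(1-E)^j$ by $\vartheta^j\varrho/(\varrho-1)$. Hence

$$
\zeta=\frac1a\Big(1-(1-a)\sum_{j\ge0}(1-E)^j\Big),
$$

with convergence in the $\ell_1$ norm of coefficients. A truncation therefore approximates the delay uniformly over bounded inputs of all lengths.

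Finitely many stacked scans compute that truncation, after rescaling their values into the unit ball. Each is certified by Theorem 3. Encode $\circ$ by $0$ and other symbols by unit vectors, and make the error less than $1/4$. A Lipschitz map that is constant on the $1/4$-ball about each code then recovers the exact output. □

**Sufficiency in Theorem 2(c).** A convolution collects the last $m$ tokens, and a tokenwise map reads off $F$. □

## C Proof of Necessity in Theorem 2

**One layer.** Fix a layer with constant $L$ on a ball $X$ of radius $R$. Let $\mathcal R$ be its states reachable with inputs in $X$, and let $V$ be their real span. The space $V$ is invariant under each $A(x)$, since for reachable $h$ the vector $A(x)h$ is the difference of the reachable states $A(x)h+b(x)$ and $b(x)$.

For $x=(x_1,\dots,x_m)\in X^m$ define

$$
\Phi_x=A(x_m)\cdots A(x_1),\qquad O_xh=\big(C(x_t)A(x_{t-1})\cdots A(x_1)h\big)_{t\le m},\qquad |h|_*=\sup_x\|O_xh\|.
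$$

Two runs on $x$ from $h$ and $h'$ differ by $O_x(h-h')$ in output and by $\Phi_x(h-h')$ in final state.

**Lemma 10.** *The function $|\cdot|_*$ is a finite seminorm on $V$ and is bounded on $\mathcal R$. For $h\in V$,*

$$
\|O_xh\|^2+|\Phi_xh|_*^2\le|h|_*^2.\tag{5}
$$

*Runs from $h,h'\in\mathcal R$ on $x,x'\in X^m$ satisfy*

$$
\max\big(\|y-y'\|,\ |h_m-h'_m|_*\big)\le|h-h'|_*+L\|x-x'\|.\tag{6}
$$

**Proof.** Suppose the input $u$ reaches $h$. The zero input of the same length reaches $0$. Appending a common continuation gives $|h|_*\le L\|u\|$, so the seminorm is finite on $V$. Restricting the supremum to inputs that begin with $x$ gives (5).

For (6) with $h=h'$, prepend an input reaching $h$, append an arbitrary common continuation, and use the Lipschitz bound. The general case follows from (5) and the triangle inequality.

For boundedness, let $\nu(h)=\sup_m\|O_{0^m}h\|\le|h|_*$. The number $\nu(A(0)^mh)^2$ is the tail of a convergent series, so it tends to zero. As $V/\ker\nu$ is finite-dimensional, some $m$ satisfies $\nu(A(0)^mh)\le\nu(h)/2$ for all $h\in V$. Comparing any $m$ inputs with $m$ zeros in (6) gives

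$$
\nu(h_{t+m})\le\nu(h_t)/2+LR\sqrt m.
$$

Also $\nu(h_t)\le LR\sqrt m$ for $t\le m$. Hence $\nu\le2LR\sqrt m$ on $\mathcal R$.

Applying (6) to the runs from $h$ and from $0$ gives $\|O_xh\|\le\nu(h)+2L\|x\|$ for $h\in\mathcal R$. So each fixed $O_x$ is bounded on $\mathcal R$. Finitely many of them have common kernel $\ker|\cdot|_*$ in $V$. The sum of the corresponding seminorms $\|O_xh\|$ is equivalent to $|\cdot|_*$, which is therefore bounded on $\mathcal R$. □

By (5), the update and readout of layer $j$ descend to the normed space $W_j=V/\ker|\cdot|_*$. We work in these quotients from now on. There $\mathcal R$ has compact closure, and (6) extends to the closure by continuity.

**Finitely many states and finite damage.** Let the network have $J$ layers, and give network states $\mathbf h=(h^1,\dots,h^J)$ the norm $\sum_j|h^j|_*$. Let $\mathcal X$ be the closure of the states reached on token inputs. It is compact.

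For a token word $w$ read from $\mathbf h$, let $T_w\mathbf h$ be the final state. Let $x^j(\mathbf h,w)$ be the input sequence of layer $j$, with $j=J+1$ denoting the logits. Applying (6) layer by layer gives a constant $\Lambda\ge1$, independent of $w$, such that

$$
\|x^j(\mathbf h,w)-x^j(\mathbf h',w)\|\le\Lambda|\mathbf h-\mathbf h'|,\qquad |T_w\mathbf h-T_w\mathbf h'|\le\Lambda|\mathbf h-\mathbf h'|.\tag{7}
$$

This holds first for reached states. It extends to $\mathcal X$ by (6), because the balls $X_j$ are closed.

Reached states closer than $\delta=\sqrt2\mu/\Lambda$ make the same predictions on every continuation. So the map sending the state reached by $u$ to $F_u$ is well defined. It extends to a map $\pi$ on $\mathcal X$ that agrees on points closer than $\delta$. By compactness, $F$ is finite-state. By (7),

$$
\operatorname{dam}(F)\le\Lambda^2\operatorname{diam}(\mathcal X)^2/(2\mu^2).
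$$

**Lifting a subgroup.** Let $S$ be the uniform closure of the maps $T_w:\mathcal X\to\mathcal X$. By (7) and Arzelà–Ascoli, $S$ is compact and composition is jointly continuous. Each $T\in S$ is within $\delta$ of some $T_w$, so it induces through $\pi$ the same transformation as $w$. This defines a continuous homomorphism from $S$ onto $M(F)$.

Let $G$ be a subgroup of $M(F)$. By lifting (Section B), $G$ is a quotient of a subgroup $\widehat G\subseteq S$. Let $e$ be the identity of $\widehat G$. The group $\widehat G$ acts faithfully on the bounded set $Z=e(\mathcal X)$.

**Lemma 11 (Groups pass nothing between layers).** *Let $g\in\widehat G$, $T_{w_n}\to g$ and $\mathbf h,\mathbf h'\in Z$. Then $\|x^j(\mathbf h,w_n)-x^j(\mathbf h',w_n)\|\to0$ for every $j$.*

**Proof.** For $j=1$ the sequences are equal. Assume the claim for $j$, for all choices of $g$, $(w_n)$ and states. Fix $\mathbf h^\circ\in Z$, and put $\xi_n=x^j(\mathbf h^\circ,w_n)$ and $\eta=h^j-h'^j$. By (6), replacing the input of layer $j$ by $\xi_n$ in either run changes its output and final state by $o(1)$. Thus

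$$
(g\mathbf h)^j-(g\mathbf h')^j=\lim_n\Phi_{\xi_n}\eta,\tag{8}
$$

and the two outputs differ by $O_{\xi_n}\eta+o(1)$. By (5),

$$
|(g\mathbf h)^j-(g\mathbf h')^j|_*^2+\limsup_n\|O_{\xi_n}\eta\|^2\le|\eta|_*^2.
$$

The same inequality for $g^{-1}$ and the pair $g\mathbf h,g\mathbf h'$ gives $|\eta|_*\le|(g\mathbf h)^j-(g\mathbf h')^j|_*$. Hence $\|O_{\xi_n}\eta\|\to0$, which is the claim for $j+1$. □

**The class of $G$.** Let $D_j\subseteq W_j$ be the span of the differences $h^j-h'^j$ with $\mathbf h,\mathbf h'\in Z$. By (8), the rule

$$
M^j_g(h^j-h'^j)=(g\mathbf h)^j-(g\mathbf h')^j
$$

defines a linear map of $D_j$, and $g\mapsto M_g^j$ is a representation of $\widehat G$. If $M_g^j=I$ for every $j$, then $g$ acts on $Z$ as a translation. Since $Z$ is bounded, $g=e$. So $\widehat G$ embeds in the direct product of the groups $M^j(\widehat G)$.

The maps $\Phi_{\xi_n}$ are contractions of $W_j$. A subsequence converges, and $M_g^j$ is the restriction of its limit. Both $M_g^j$ and its inverse are therefore contractions. It follows that $M_g^j$ is diagonalisable over $\mathbb C$, with eigenvalues of modulus one.

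- If the transition matrices of layer $j$ commute, so do these limits. Then $M^j(\widehat G)$ is abelian.
- If they are real diagonal, every $\Phi_{\xi_n}$ has real spectrum. This property passes to invariant subspaces, quotients and limits. Hence $(M_g^j)^2=I$.
- If they are nonnegative diagonal, the same argument gives nonnegative spectrum. Hence $M_g^j=I$.

The last argument also covers convolutions, whose transition products are nilpotent or the identity. Each of the three group properties passes to direct products, subgroups and quotients, and so to $G$. This proves (a).

**Contractive networks.** Fix $\varepsilon>0$. By equivalence of norms on $W_j$, there is an $m$ such that every $\Phi_x$ of length $m$, in every layer, has operator norm at most $\varepsilon$ for $|\cdot|_*$.

Run the same token word from two reached states. Let $\alpha_j$ be the distance between the two inputs of layer $j$, ignoring the first $(j-1)m$ positions. Then $\alpha_1=0$. At time $jm$ the states of layer $j$ differ by at most $\varepsilon\operatorname{diam}(\mathcal X)+L_j\alpha_j$. So (6) gives

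$$
\alpha_{j+1}\le\varepsilon\operatorname{diam}(\mathcal X)+2L_j\alpha_j.
$$

For small $\varepsilon$ we get $\alpha_{J+1}<\sqrt2\mu$. All predictions after position $Jm$ then agree, so $F$ is definite. This proves (c). □

## D Proofs of Corollaries 6 and 7 and Theorem 8

**Proof of Corollary 6.** For regular $\mathcal L$, let $F$ report at each $\#$ whether the text since the previous $\#$, or since the start, lies in $\mathcal L$. Let it emit $\circ$ elsewhere. Then $\operatorname{dam}(F)\le1$. The monoid $M(F)$ is the syntactic monoid, acting on the minimal automaton, together with constant maps. These add no nontrivial subgroup. Apply Theorems 2 and 4.

Conversely, repeat Section C with $\mathcal X$ and $S$ generated by words without $\#$. Inequality (7), applied to the continuations $w\#$, shows that nearby states have the same residual language. Use that language as $\pi$. There are finitely many residuals, and $S$ maps onto the syntactic monoid. The argument for subgroups is unchanged. □

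**Proof of Corollary 7.** Take $K=\operatorname{dam}(F)$, which is finite by Theorem 2. Given two distinct states of $F$, read a word on which their outputs differ, and repeat while the states remain distinct. This stops within $K$ rounds, so some word merges them. Merging pairs in turn gives a word $\tau$ that sends all states to one. □

**Proof of Theorem 8.** (a) We align the two inputs by zero padding, as in the edit-distance certificates of Abad Rocamora et al. (2025). A zero input leaves every state unchanged and produces zero output. So inserting zeros at the attacked positions does not change the clean logits at the original positions. The padded and attacked inputs are at most $\sqrt\ell$ apart, and their logits at most $L\sqrt\ell$ apart. Closing a margin $\mu$ requires moving a logit vector by at least $\mu/\sqrt2$, which gives the count.

(b) Compare the inputs consisting of $0$ or $1$ followed by $\ell+1$ copies of `?`. Each prefix ending in `?` is an attacked prompt, so the predictions differ at $\ell+1$ positions. Thus $2\mu^2(\ell+1)\le2L^2$.

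For the construction, write $x^0,x^1,x^?$ for the coordinates of the three tokens, and put $\epsilon=(\ell+1)^{-1/2}$. Use two scans (2) with $N=D=r=1$, clipping gates to $[0,1]$ and values to $[-1,1]$.

The first has $s=v=x^0+x^1$. Its output $y$ is $1$ at every bit token after the first, and $0$ elsewhere. The second has

$$
s=x^0+x^1-y+\epsilon x^?,\qquad v=x^1-x^0.
$$

It stores the first bit as $\pm1$, ignores later bits, and multiplies its state by $1-\epsilon^2$ at each `?`. At most $\ell$ queries precede the final one. The final output therefore has the correct sign and magnitude at least $\epsilon(1-\epsilon^2)^\ell\ge\epsilon/\mathrm e$. Use this output and its negative as logits. By Theorem 3 the certificate is bounded independently of $\ell$, so $L/\mu=O(\sqrt{\ell+1})$. □
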